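# Monotone functionals for measure-symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vitale extended Steiner symmetrization to probability laws by subtracting a conditional mean. For laws on $\mathbb{R}^d$, $d\ge2$, with finite second moment, we ask which functionals, continuous in the quadratic Wasserstein metric, it never increases. We answer on the class of laws whose coordinates in some orthonormal basis are martingale differences, which every law enters after $d$ orthogonal symmetrizations. There (1) the functionals are exactly the continuous nondecreasing functions of the products $\lambda_1\cdots\lambda_k$ of the largest covariance eigenvalues, and (2) any sequence of laws along which these products do not increase is followed, to any prescribed accuracies, by a subsequence of the successive symmetrals of a single law.

## 1. Introduction

Steiner symmetrization of convex bodies is useful because it decreases so many things: surface area, the other intrinsic volumes, diameter, moments about the origin. Vitale [10] defined a version for random vectors and proved one inequality of this kind, for $E\|X\|^2$. He also found that in the Gaussian case a suitable symmetrization replaces two covariance eigenvalues by their arithmetic and harmonic means, and he wondered whether this was an accident.

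Here we ask what else his transformation decreases. The answer is that the Gaussian case governs the general one. Once a square-integrable law has been symmetrized along an orthonormal basis, no Wasserstein-continuous monotone functional can tell it from the centered Gaussian law with the same covariance. We deduce this from a description of the sequences of such laws that iterated symmetrization can approximately visit. Section 2 states the results, and Sections 3–5 prove the description.

## 2. Monotone functionals and orbits

### 2.1. Background

Throughout, $d\ge2$. Let $\mathcal P$ be the set of laws on $\mathbb R^d$ for which $Q(\mu)=\int\|x\|^2d\mu$ is finite. It is complete and separable in the quadratic Wasserstein metric $W$, to which continuity and convergence refer unless we say otherwise. We write $B_d$ for the unit ball and $\Pi_u=I-uu'$ for $u\in S^{d-1}$. Following [10], if $X\sim\mu$, the *symmetral* $S_u\mu$ is the law of

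$$X_u=X-uE[u'X\mid\Pi_uX].$$

We call $\mu$ *balanced* along $u$ if $E[u'X\mid \Pi_uX]=0$. An *orbit* is a sequence $\mu_0,\mu_1,\ldots$ in $\mathcal P$ with $\mu_n=S_{u_n}\mu_{n-1}$ for some directions $u_n$. A functional $\Phi:\mathcal P\to\mathbb R$ is *monotone* if $\Phi(S_u\mu)\le\Phi(\mu)$ for all $u$ and $\mu$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of the covariance matrix $\Sigma_\mu$, and set

$$\Lambda_k(\mu)=\lambda_1\cdots\lambda_k,\qquad \Lambda=(\Lambda_1,\ldots,\Lambda_d).$$

Inequalities between these vectors, strict or not, are meant in every coordinate. Thus $\Lambda(\nu)\le\Lambda(\mu)$ is weak log-majorization of the eigenvalues.

Finally, let $\mathcal M\subset\mathcal P$ consist of the laws whose coordinates, in some orthonormal basis, satisfy

$$E[X^i\mid X^1,\ldots,X^{i-1}]=0,\qquad i=1,\ldots,d.$$

It contains the centered Gaussian laws, the centered product laws in $\mathcal P$, and the spherically symmetric laws in $\mathcal P$. In the plane it consists of all centered symmetrals.

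**Proposition 1.** *Let $\mu\in\mathcal P$. Then (i) $\Lambda(S_u\mu)\le\Lambda(\mu)$ for every $u$, and (ii) $S_{e_d}\cdots S_{e_1}\mu\in\mathcal M$ for every orthonormal basis $e_1,\ldots,e_d$.*

*Proof.* (i) Since $u'X_u$ is uncorrelated with $\Pi_uX_u=\Pi_uX$, the new covariance has $u$ as an eigenvector, with eigenvalue $\sigma^2=E\,\mathrm{Var}(u'X\mid\Pi_uX)$. Its $k$ largest eigenvalues therefore have orthonormal eigenvectors $v_1,\ldots,v_k$ that lie in $u^\perp$, except that possibly $v_k=u$. We claim that

$$\Lambda_k(S_u\mu)\le\det(v_i'\Sigma_\mu v_j)_{i,j\le k}\le\Lambda_k(\mu).$$

The second inequality is eigenvalue interlacing. The first is an equality if all $v_i$ lie in $u^\perp$. If $v_k=u$, the determinant is its leading minor of order $k-1$ times the residual variance in the linear regression of $u'X$ on $v_1'X,\ldots,v_{k-1}'X$. That variance is at least $\sigma^2$.

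(ii) After the $i$th symmetrization, the $i$th coordinate has conditional mean zero given the others. The first $i$ coordinates are not changed afterwards. □

### 2.2. The eigenvalue products are the only obstruction

**Theorem 1.** *For a sequence $\nu_0,\nu_1,\ldots$ in $\mathcal M$, the following are equivalent:*

*(i) $\Lambda(\nu_0)\ge\Lambda(\nu_1)\ge\cdots$;*

*(ii) for any positive $\varepsilon_0,\varepsilon_1,\ldots$, there are an orbit $(\mu_n)$ and times $0=n_0<n_1<\cdots$ such that $W(\mu_{n_j},\nu_j)<\varepsilon_j$ for all $j$.*

Proposition 1 and the continuity of $\Lambda$ show that (ii) implies (i). The converse is proved in Section 5. It answers our question as follows.

**Theorem 2.** *The restrictions to $\mathcal M$ of the continuous monotone functionals on $\mathcal P$ are exactly the functions $F\circ\Lambda$, where $F$ is continuous and nondecreasing on the range of $\Lambda$. In particular, every such functional satisfies*

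$$\Phi(\mu)=\Phi\big(N(0,\Sigma_\mu)\big),\qquad\mu\in\mathcal M.$$

*Proof.* Each $F\circ\Lambda$ is monotone by Proposition 1. Conversely, let $\Phi$ be continuous and monotone, and let $\mu,\nu\in\mathcal M$ satisfy $\Lambda(\nu)\le\Lambda(\mu)$. Apply Theorem 1 to $\mu,\nu,\nu,\ldots$ and let $\varepsilon_0,\varepsilon_1\to0$. This gives $\Phi(\nu)\le\Phi(\mu)$, so $\Phi=F\circ\Lambda$ on $\mathcal M$ with $F$ nondecreasing. The map from ordered eigenvalues to $\Lambda$ is continuous, injective and proper, so it has a continuous inverse. Evaluating $\Phi$ on Gaussian laws now shows that $F$ is continuous. □

Under a slightly stronger continuity requirement, even the covariance is lost.

**Corollary 1.** *A monotone functional on $\mathcal P$ that is weakly continuous, or continuous in the Wasserstein metric of some order $1\le p<2$, is constant on $\mathcal M$.*

*Proof.* Let $\mu,\nu\in\mathcal M$, and take $T>\Lambda_1(\nu)$. The mixture $\mu_\eta=(1-\eta)\mu+\eta N(0,(T/\eta)I)$ lies in $\mathcal M$ and has covariance at least $TI$. Hence $\Phi(\nu)\le\Phi(\mu_\eta)$. As $\eta\to0$, $\mu_\eta\to\mu$ in every order $p<2$. Thus $\Phi(\nu)\le\Phi(\mu)$, and the roles can be exchanged. □

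Conjecture 2 of [10], that every orbit converges, already fails for convex bodies, whose symmetrals may rotate forever ([1], [2], [3]). Ulivelli [9], answering a question of [1] for convex bodies, has shown that rotation is all that can go wrong there: suitably rotated, the symmetrals always converge. For laws the situation is very different.

**Corollary 2.** *Every neighborhood of $\nu_0\in\mathcal M$ contains the initial term of an orbit that has, as a limit point, every law in $\mathcal M$ with the same covariance eigenvalues as $\nu_0$.*

*Proof.* In Theorem 1, let $\varepsilon_j\to0$ and let $\nu_1,\nu_2,\ldots$ run infinitely often through a countable dense set of these laws. □

A single orbit, starting as near as we like to $N(0,I)$, can thus accumulate at all spherically symmetric laws and all centered product laws with covariance $I$.

## 3. Symmetrization with side information

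### 3.1. Steps and chains

The map $S_u$ is discontinuous, because masses on distinct lines are centered separately however close the lines are. This suggests allowing the mass on a single line to be split into groups before centering.

We call $(\alpha,\beta)$ a *step* along $u$ if there are a random vector $Y$ and a real random variable $m$ with

$$Y+mu\sim\alpha,\qquad Y\sim\beta,\qquad E[u'Y\mid\Pi_uY,m]=0.\tag{1}$$

This and the earlier definitions extend to finite measures by scaling. A *chain* along $u_1,u_2,\ldots$ is a sequence in which each $(\mu_{i-1},\mu_i)$ is a step along $u_i$. We use four facts.

**(S1)** Both $(\alpha,S_u\alpha)$ and $(\alpha,\Pi_u\alpha)$ are steps. We call the second *projecting*. The last condition in (1) says that

$$E[u'Y\,\psi(\Pi_uY,m)]=0\quad\text{for all bounded continuous }\psi,\tag{2}$$

which is linear in the distribution of $(Y,m)$. So chains along the same directions can be added and multiplied by positive constants. They can also be convolved termwise with a spherically symmetric measure, since such a measure is balanced along every direction.

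**(S2)** In a step, $\beta$ is balanced along $u$, $\Pi_u\beta=\Pi_u\alpha$, and $Q(\beta)\le Q(\alpha)$. As in Proposition 1, a chain of laws whose last $d$ directions are orthonormal ends in $\mathcal M$.

**(S3)** The symmetral of $Y+mu$ is $Y+(m-E[m\mid\Pi_uY])u$. Hence the *defect* of a step between laws,

$$D=Q(S_u\alpha)-Q(\beta)=E\big(m-E[m\mid\Pi_uY]\big)^2,\tag{3}$$

vanishes only if $\beta=S_u\alpha$.

**(S4)** The steps $(\alpha,u,\beta)$ form a closed subset of $\mathcal P\times S^{d-1}\times\mathcal P$, on which $D$ is upper semicontinuous. Indeed, along a convergent sequence of steps the pairs $(Y,m)$ have bounded second moments, so (1) and (2) pass to a weak subsequential limit. Moreover,

$$Q(S_u\alpha)=\inf_\psi\int\|x-\psi(\Pi_ux)u\|^2\,d\alpha(x),$$

with $\psi$ bounded and continuous, is an infimum of continuous functions of $(u,\alpha)$.

From now until the final passage to the limit, chains are finite and their terms have compact support. A *kernel* is a compactly supported, spherically symmetric law, possibly $\delta_0$. Two chains of laws are *within $\varepsilon$* if their corresponding terms are.

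### 3.2. Joining chains

The next lemma closes a small gap at a cost independent of the length of the chain.

**Lemma 1.** *Given $R,\varepsilon>0$, there are $\delta>0$ and a kernel $\kappa$ with $Q(\kappa)<\varepsilon^2$ that have the following property. Let $\alpha$ be a law on $RB_d$, let $\beta$ be a compactly supported law with $W(\alpha,\beta)<\delta$, and let $\gamma$ be a kernel with $Q(\gamma)\le1$. Then any chain starting at $\alpha*\gamma$ is within $\varepsilon$ of a chain, along the same directions, starting at $\beta*\kappa*\gamma$.*

*Proof.* Fix a small $\eta>0$. Choose $\kappa$ with $Q(\kappa)<\eta$ and with a Lipschitz density $g$ that is at least some $c>0$ on $(2R+1)B_d$. Let $\kappa_0$ be $1-\eta$ times the restriction of $\kappa$ to $B_d$. Its mass exceeds $1-2\eta$.

For small $\delta$ we have $|\alpha*g-\beta*g|\le\delta\,\mathrm{Lip}(g)\le\eta c$. Also $\alpha*g\ge c$ on $(R+1)B_d$, which supports $\alpha*\kappa_0$. Hence $\beta*\kappa\ge\alpha*\kappa_0$, and

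$$\theta=\beta*\kappa*\gamma-\alpha*\gamma*\kappa_0$$

is a nonnegative measure of mass less than $2\eta$. Comparing second moments,

$$Q(\theta)\le Q(\beta)+\eta+Q(\gamma)-(1-2\eta)\big(Q(\alpha)+Q(\gamma)\big)\le\delta(2R+\delta)+\eta+2\eta(R^2+1).$$

Let $(\alpha_i)$ be the given chain, and let $(\theta_i)$ be obtained from $\theta$ by projecting at each step. Then $\beta_i=\alpha_i*\kappa_0+\theta_i$ is a chain with the required initial term. Since $Q(\alpha_i)\le R^2+1$, coupling each of the two summands with a multiple of $\alpha_i$ gives

$$W(\alpha_i,\beta_i)^2\le\eta+2Q(\theta)+4\eta(R^2+1).$$

It remains to take $\eta$, and then $\delta$, small. □

Suppose that a chain $C'$ starts at a law on $RB_d$, and that a chain $C$ ends within $\delta$ of that law. Then $C*\kappa$ is within $\varepsilon$ of $C$, and by Lemma 1 it can be continued by a chain within $\varepsilon$ of $C'$. We call this *splicing* $C$ to $C'$. Note that $\delta$ and $\kappa$ depend only on $R$ and $\varepsilon$.

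For compactly supported laws, write $\mu\rhd\nu$ if, for every $\varepsilon>0$, there are a kernel $\gamma$ with $Q(\gamma)<\varepsilon^2$ and a chain from $\mu*\gamma$ to a law within $\varepsilon$ of $\nu$. We call $\mu$ and $\nu$ *equivalent* if $\mu\rhd\nu$ and $\nu\rhd\mu$.

**Lemma 2.** *(i) The relation $\rhd$ is transitive. (ii) Suppose that $\mu_n\rhd\nu_n$, $\mu_n\to\mu$ and $\nu_n\to\nu$, where the $\mu_n$ are supported in a fixed ball and $\nu$ has compact support. Then $\mu\rhd\nu$.*

*Proof.* (i) Let $\mu\rhd\nu\rhd\rho$. Take a chain $C'$ from $\nu*\gamma$ that ends near $\rho$. Then take a chain $C$ from $\mu*\gamma'$ that ends so near $\nu$ that $C*\gamma$ can be spliced to $C'$. The result starts at $\mu*\gamma'*\gamma*\kappa$ and ends near $\rho$, and all three kernels can be taken small.

(ii) Apply Lemma 1 with $\alpha=\mu_n$ and $\beta=\mu$, for large $n$. □

## 4. Transport of variance

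We now show that $\rhd$ retains nothing of a law in $\mathcal M$ but its covariance eigenvalues. The underlying principle is that a displacement of size $h$ costs only $h^2$ in second moment, so many small steps can be almost lossless. It is familiar from the rotating examples in [1], [2], [3], and from work on products of conditional expectations [4], [6]. In those products one keeps the conditional mean, whereas here one subtracts it.

### 4.1. Along one line

For $a\in u^\perp$ and a law $q$ on $\mathbb R$, let $[a,q]$ be the image of $q$ under $t\mapsto a+tu$.

**Lemma 3.** *Let $\beta$ be a compactly supported measure of mass $1-p$, balanced along $u$. Let $q,\tilde q$ be centered, compactly supported laws on $\mathbb R$ with $\mathrm{Var}\,\tilde q\le\mathrm{Var}\,q$. Then*

$$\beta+p[a,q]\ \rhd\ \beta+p[a,\tilde q].$$

*Proof.* The case $\mathrm{Var}\,q=0$ is trivial. Otherwise, by Lemma 2(ii), we may contract $\tilde q$ slightly and assume that the inequality is strict.

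Let $[-R,R]$ support both laws. Round each at random to the adjacent points of the grid $(R/N)\{-N,\ldots,N\}$, preserving the mean, and mix in the uniform law on the grid with weight $1/N$. By Lemma 2(ii) again, it suffices to treat the resulting laws for large $N$. In grid units, $q$ and $\tilde q$ are now centered and strictly positive on $\{-N,\ldots,N\}$. Their variances differ by an amount $\Delta$ of order $N^2$, so we may assume $\Delta\ge8N$.

Put $f(i)=\sum_{j\ge i}(q(j)-\tilde q(j))$. It is supported on $-N<i\le N$, and $|f|\le1$. Summation by parts gives

$$\sum f(i)=0,\qquad\sum if(i)=\Delta/2.$$

There is a function $h\ge\max(-f,0)$, supported on the same set, with

$$\sum h(i)=\Delta/2,\qquad\sum ih(i)=0.$$

Indeed, $\max(-f,0)$ has mass at most $2N$ and first moment at most $N^2$ in absolute value. Cancel this moment by adding mass at most $2N$ at $N-1$ or $1-N$, and put the remaining mass at $0$.

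Let $q_l=q+(l/K)(\tilde q-q)$ for $0\le l\le K$. If $K$ is large, each $q_l$ dominates the sum of the two nonnegative measures

$$i\mapsto\frac{h(i)+f(i)}K,\qquad i\mapsto\frac{h(i+1)}K.$$

These have equal masses and centers of mass $1$ and $-1$, so the rest of $q_l$ is centered. Centering the two measures separately is a step. It changes the mass at $i$ by

$$\frac{f(i+1)-f(i)}K=\frac{\tilde q(i)-q(i)}K,$$

and so turns $q_l$ into $q_{l+1}$. Perform these $K$ steps along $u$, keeping $\beta$ fixed. □

### 4.2. Between lines

**Lemma 4.** *Let $\mu,\nu$ be compactly supported laws, balanced along $u$, with $\Pi_u\mu=\Pi_u\nu$ and $Q(\nu)\le Q(\mu)$. Then $\mu\rhd\nu$.*

*Proof.* Apply to both laws a map $y+tu\mapsto\phi(y)+tu$, where $\phi:u^\perp\to u^\perp$ rounds to a fine grid. The hypotheses are preserved. By Lemma 2(ii), we may therefore assume that the laws live on finitely many lines parallel to $u$.

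Call the integral of $(u'x)^2$ over such a line its *energy*. By Lemma 3, balanced laws with the given projection and the same energies are equivalent, and energies may be lowered. The total energy of $\mu$ is at least that of $\nu$. So it suffices to transfer any positive part of the energy of one line to another.

Let the two lines pass through $a,b\in u^\perp$. Choose $p>0$ smaller than the mass of either, write the amount to be transferred as $ps$, and let $\sigma$ be uniform on $\{\pm\sqrt s\}$. By Lemma 3 it is enough to prove

$$\beta+p[a,\sigma]+p\delta_b\ \rhd\ \beta+p\delta_a+p[b,\sigma]\tag{4}$$

for every compactly supported $\beta$ of mass $1-2p$ that is balanced along $u$.

By convolving $\beta$ with kernels of shrinking support and using Lemma 2(ii), we may assume that it has a continuous density $g$. Then $S_w\beta\to\beta$ as $w\to u$. To see this, note that the displacement made by $S_w$ is uniformly bounded and has $L^1(\beta)$ norm

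$$\int_{w^\perp}\Big|\int t\,g(y+tw)\,dt\Big|\,dy,$$

which is continuous in $w$ and vanishes at $u$.

For large $T$, use Lemma 3 to replace $\sigma$ on the left of (4) by

$$\frac{s}{T^2+s}\,\delta_T+\frac{T^2}{T^2+s}\,\delta_{-s/T},$$

which is centered with variance $s$. This puts mass $p_T=ps/(T^2+s)$ at the distant point $z=a+Tu$. Let $w=(z-b)/\|z-b\|$, and make the following step along $w$:

- symmetrize $\beta$ by itself;
- project the atom at $a-(s/T)u$;
- center the atoms at $z$ and $b$ together.

The last group has mass $p+p_T$. Its energy along $w$ is

$$\frac{p\,p_T}{p+p_T}\|z-b\|^2\longrightarrow ps\qquad(T\to\infty).$$

By Lemma 3, now along $w$, replace this group by the symmetric two-point measure with the same line, mass and energy. As $T\to\infty$ we have $w\to u$, and the resulting law tends to the right side of (4). Lemma 2 completes the proof. □

### 4.3. Between directions

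**Proposition 2.** *Let $\mu,\nu\in\mathcal M$ have compact support and $0<\Lambda(\nu)\le\Lambda(\mu)$. Then $\mu\rhd\nu$.*

*Proof.* For an orthonormal basis $e$ and positive variances $\lambda=(\lambda_1,\ldots,\lambda_d)$, in any order, let $\mathrm{box}(e;\lambda)$ be the law of $\sum\zeta_i\sqrt{\lambda_i}\,e_i$. Here the $\zeta_i$ are independent symmetric signs.

Suppose that $X$ is bounded and has martingale difference coordinates in the basis $e$. Their variances $\lambda_i$ are the covariance eigenvalues. With signs independent of $X$, put

$$H_j=\big(X^1,\ldots,X^j,\zeta_{j+1}\sqrt{\lambda_{j+1}},\ldots,\zeta_d\sqrt{\lambda_d}\big).$$

The laws of $H_j$ and $H_{j-1}$ are balanced along $e_j$, with the same projection on $e_j^\perp$ and the same second moment. By Lemma 4 they are equivalent. So the law of $X$ is equivalent to $\mathrm{box}(e;\lambda)$, and only boxes need to be compared.

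Let $a,b$ be the first two variances. The box is equivalent to the law in which the first two coordinates are replaced by an independent uniform point of a centered ellipse with covariance $\mathrm{diag}(a,b)$. Turn $e_1,e_2$ through an angle $\varphi$ to get a basis $e^\varphi$, and symmetrize along $e_2^\varphi$. On the ellipse this is a linear shear. It preserves the determinant $ab$ and the variance along $e_1^\varphi$, and the result has martingale difference coordinates in $e^\varphi$. Therefore

$$\mathrm{box}(e;a,b,\ldots)\ \rhd\ \mathrm{box}(e^\varphi;a_\varphi,ab/a_\varphi,\ldots),\qquad a_\varphi=a\cos^2\varphi+b\sin^2\varphi.\tag{5}$$

The computation for ellipses is standard (see [9, §2.2]). For $\varphi=\pi/4$ it gives the two means of [10].

Apply (5) $n$ times with angle $\varphi/n$. Both variances stay between $a$ and $b$, and the first changes by at most $|a-b|\varphi^2/n^2$ each time. Letting $n\to\infty$, we find by Lemma 2 that the basis can be turned with no change in the variances. The same holds in every coordinate plane. Plane rotations generate $SO(d)$, and reversing a basis vector does not alter a box. So the basis, and the order of the variances, are immaterial.

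Since $a_\varphi$ takes every value between $a$ and $b$, (5) lets us replace any two log-variances $x,y$ by $tx+(1-t)y$ and $(1-t)x+ty$, for any $0\le t\le1$. Lemma 4 lets us lower any log-variance. A vector that is weakly majorized by another is obtained from it by finitely many such averagings followed by lowering of coordinates [7, 5.A.9 and 2.B.1]. Our hypothesis is precisely this weak majorization for the log-eigenvalues. □

## 5. From chains to orbits

It remains to remove the side information. We do so by placing different groups on different thin strips, in the manner of the rapidly switching controls of relaxation theory [11]. This slightly unbalances the other steps, which we repair with counterweights.

**Lemma 5.** *Let $(\mu_0,\ldots,\mu_n)$ be a chain of laws along $u_1,\ldots,u_n$, let $1\le k\le n$, and let $\varepsilon>0$. There is a chain within $\varepsilon$ of it whose $k$th step has defect less than $\varepsilon$. Its directions are the same, except that $u_k$ is moved by less than $\varepsilon$.*

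*Proof.* *Moving the direction.* Let $O$ be a rotation near the identity such that $Ou_k$ is parallel to no $u_i$. The pair $(O\mu_{k-1},O\mu_k)$ is a step along $Ou_k$. Splice it to $(\mu_k,\ldots,\mu_n)$. The result starts at $(O\mu_{k-1})*\kappa$, where neither $\kappa$ nor the radius of a supporting ball depends on $O$. If $O$ is near enough to the identity, $(\mu_0*\kappa,\ldots,\mu_{k-1}*\kappa)$ can be spliced in front. So we may assume that $u_k$ is parallel to no other direction.

*Strips.* Glue the couplings (1) together to get bounded random vectors $X_i\sim\mu_i$ with $X_{i-1}=X_i+m_iu_i$. Let $G$ be independent of $\mathbf X=(X_0,\ldots,X_n)$ and uniform on $\eta B_d$, and put $Y_i=X_i+G$. Then

$$E[u_i'Y_i\mid\Pi_{u_i}Y_i,m_i]=0.\tag{6}$$

Choose numbers $c_0,\ldots,c_{r-1}$ and an index $L$, a function of $m_k$, such that $|m_k-c_L|<\eta$. Choose a nonzero $\xi\perp u_k$ with $\xi'u_i\ne0$ for all $i\ne k$. Define

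$$J_N(y)=\lfloor N\xi'y\rfloor\bmod r,\qquad\omega_N=r\,\mathbf 1\{J_N(Y_k)=L\}.$$

Let $v$ be a direction with $\xi'v\neq0$. Given $\mathbf X$ and $\Pi_vG$, the vector $G$ is uniform on a segment parallel to $v$. Along its line, $\omega_N$ is bounded by $r$ and periodic with mean one, and the period tends to zero as $N\to\infty$. Hence, for each bounded measurable function $V$ of $(\mathbf X,G)$,

$$E[(\omega_N-1)V\mid\mathbf X,\Pi_vG]\longrightarrow0\quad\text{almost surely and in }L^1.\tag{7}$$

Let $\rho_i$ be the distribution of $Y_i$ under the measure $\omega_N\,dP$. By (7), it converges weakly to the law of $Y_i$. Put

$$b_i=E[\omega_N\,u_i'Y_i\mid\Pi_{u_i}Y_i,m_i].$$

For $i\ne k$, (6) and (7) with $v=u_i$ give $E|b_i|\to0$. Also $b_k=0$, because $\omega_N$ is a function of $(\Pi_{u_k}Y_k,m_k)$.

*Counterweights.* Let $Z_i=\Pi_{u_i}Y_i-\mathrm{sgn}(b_i)u_i$. Let $\theta_i^-$ and $\theta_i^+$ be the distributions of $Z_i+m_iu_i$ and $Z_i$ under $|b_i|\,dP$. Then

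$$(\rho_{i-1}+\theta_i^-,\ \rho_i+\theta_i^+)\tag{8}$$

is a step along $u_i$, since its two parts contribute $E[b_i\psi]$ and $-E[b_i\psi]$ to (2).

We must deliver $\theta_i^-$ at time $i-1$. For any finite measure $\theta$ on a centered ball and any $j$, there is a chain along $u_1,\ldots,u_j$, in the same ball and with $2^j$ times the mass, whose last term dominates $\theta$. This is trivial for $j=0$. For the induction, let $\bar\theta$ be $\theta$ plus its reflection in $u_j^\perp$. Deliver $\bar\theta$ at time $j-1$. It is balanced along $u_j$, so in step $j$ we can keep it fixed and project the excess.

For each $i$, take such a chain delivering $\theta_i^-$ at time $i-1$. At time $i$, replace $\theta_i^-$ by $\theta_i^+$ and project the excess. At later times project everything. Now add all these sequences to $(\rho_0,\ldots,\rho_n)$. By (8) and (S1), the sum is a chain.

The added mass is at most $\sum_i2^iE|b_i|$, which tends to zero, and all supports lie in a ball independent of $N$. After normalization, the terms therefore converge in $W$ to the laws of the $Y_i$, which are within $\eta$ of the $\mu_i$.

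In the $k$th step, outside the added mass, the displacement is within $\eta$ of $c_{J_N(Y_k)}$. This is a function of $\Pi_{u_k}Y_k$. All displacements are bounded, so by (3) the defect is at most $\eta^2+o(1)$. Take $\eta$ small and then $N$ large. □

*Proof of Theorem 1.* Assume (i). By spending half of each $\varepsilon_j$, we first reduce to the case where the $\nu_j$ have compact support and

$$\Lambda(\nu_0)>\Lambda(\nu_1)>\cdots.\tag{9}$$

We use Weyl's inequality [5, Corollary 3.3.10]. It says that if $a,b$ are nonincreasing nonnegative vectors with $\prod_{i\le k}b_i\le\prod_{i\le k}a_i$ for all $k$, then $\sum_{i\le k}f(b_i)\le\sum_{i\le k}f(a_i)$ for every continuous increasing $f$ on $[0,\infty)$ with $f(e^s)$ convex. Taking $f(x)=\log(x+t)$ shows that (9) holds for the laws $\nu_j*N(0,t_jI)\in\mathcal M$, where the $t_j>0$ are small and strictly decreasing.

Next, truncate each martingale difference $X^i$ to a bounded $\hat X^i$, and replace it by $\hat X^i-E[\hat X^i\mid X^1,\ldots,X^{i-1}]$. These are bounded martingale differences, arbitrarily close in $L^2$ to the original ones. So (9) can be preserved.

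We construct chains $C_j=(\mu_0,\ldots,\mu_{\ell_j})$ of increasing lengths, and times $0=n_0<n_1<\cdots$ with $n_j\le\ell_j-d$, such that:

(a) $W(\mu_{n_i},\nu_i)<\varepsilon_i$ for $i\le j$;

(b) if $j\ge1$, the first $j$ steps have defect less than $1/j$;

(c) the last $d$ directions are orthonormal, and $\Lambda(\mu_{\ell_j})>\Lambda(\nu_{j+1})$.

By (S4), the strict inequalities here survive small perturbations of the chain.

Let $\tau_j$ be a box with the covariance of $\nu_j$. It is fixed by the $d$ symmetrizations along its basis, and $\nu_j\rhd\tau_j$ by Proposition 2. Splicing therefore gives a chain $T_j$ that ends as required in (c) and starts at $\nu_j*\gamma$, for a kernel $\gamma$ with $Q(\gamma)$ as small as we please. Take $C_0=T_0$.

Suppose that $C_{j-1}$ has been constructed, and let $\mu$ be its last term. By (c) and (S2), $\mu\in\mathcal M$ and $\Lambda(\mu)>\Lambda(\nu_j)$. So $\mu\rhd\nu_j$. Thus, for a small kernel $\gamma'$, the chain $C_{j-1}*\gamma'$ can be continued to end as near $\nu_j$ as we wish. Convolve the continued chain with $\gamma$ and splice it to $T_j$. Let $n_j$ be the time of the splice.

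The new chain satisfies (a) and (c), and its initial segment can be made arbitrarily close to $C_{j-1}$. Now apply Lemma 5 for $k=1,\ldots,j$ in turn, each time with a perturbation small enough to preserve the inequalities already obtained. Since $j\le n_j\le\ell_j-d$, the last $d$ directions are untouched. This gives $C_j$.

Having constructed $C_j$, choose $r_j>0$, with $r_j\le r_{j-1}/2$ if $j\geq1$, so that (a) and (b) hold for every chain in $\mathcal P$ whose terms and directions up to time $\ell_j$ are at distance at most $2r_j$ from those of $C_j$. Require $C_{j+1}$ to be within $r_j$ of $C_j$ in the same sense.

Then each term and each direction converges as $j\to\infty$. By (S4) the limit is an infinite chain in $\mathcal P$, and it satisfies (a) and (b) for every $j$. All its defects vanish, so by (S3) it is an orbit. This proves (ii). □

**Remarks**

(1) Theorem 2 does not extend from $\mathcal M$ to all of $\mathcal P$. By (S4), the laws balanced along some direction form a closed set. The distance to this set is continuous and monotone, and it vanishes at every centered Gaussian law. It is positive at the uniform law on the vertices of a $d$-simplex with distinct edge lengths. Indeed, at most two vertices share a line parallel to $u$, and balance would make two vertices mirror images in $u^\perp$ with all the others lying in $u^\perp$.

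(2) The scarcity of monotone functionals is not caused by testing them on singular laws. A continuous $\Phi$ is monotone as soon as $\Phi(S_u\mu)\le\Phi(\mu)$ for all $u$ and all uniform laws $\mu$ on finite unions of disjoint congruent balls.

To see this, discretize $\Pi_uX$ along refining finite partitions that generate its $\sigma$-field, and discretize $u'X$. By martingale convergence, both the law and its symmetral change little. Keeping the lines fixed, make the weights rational and split the atoms along $u$ into nearby atoms of equal mass. Finally, replace the atoms by small balls. For small radius this last operation commutes with $S_u$.

(3) The population form of the criterion for the $V_j$-median of [10], evaluated at the origin, is a multiple of $E\|X_1\wedge\cdots\wedge X_j\|$, with $X_i$ independent copies of $X$. The integrand is even and convex in the heights $(u'X_1,\ldots,u'X_j)$. So symmetrization never increases this functional on uniform laws on convex bodies, by the usual argument for random simplices (see [8, Ch. 10]). But it is continuous in the Wasserstein metric of order one and is not constant on $\mathcal M$. By Corollary 1 and Remark (2), for every $1\le j\le d$ it is increased by some symmetrization of the uniform law on a finite union of balls.

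Further work:

- Theorem 1 gives no regularity for the initial law beyond a second moment. In Corollary 2 that law cannot have a density: symmetrization preserves the distribution of the values of a density, while some of the limit points are atomic. What replaces Theorems 1 and 2 for densities bounded by a fixed constant?
- Our chains are very long. How many symmetrizations are needed to pass from near one given law in $\mathcal M$ to near another with the same covariance?
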